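\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sequential Attention and Orthogonal Matching Pursuit\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection asks for a small set of inputs from which a model can predict well. \citet{YBCFFM} proved that, for least squares, a regularized linear form of their Sequential Attention algorithm selects the same features as Orthogonal Matching Pursuit (OMP). Their proof and its later simplification both pass to the LASSO and then to its dual. We give a direct proof that completes a square and takes a weighted average. It uses no duality and no optimality conditions, so it applies to every parameter setting whose objective value beats that of the current model. The same expansion, with one partial derivative, proves the companion theorem that Sequential LASSO is equivalent to OMP. Both proofs allow rank-deficient designs, ties, and non-unique minimizers.
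\end{abstract}

\section{Introduction}

In feature selection, we are given $d$ candidate features and must keep $k$ of them while losing as little predictive power as possible. The value of a feature depends on which others have been kept, so many algorithms grow the selected set one feature at a time. A standard example for linear regression is \emph{Orthogonal Matching Pursuit} (OMP) \citep{PRK}, which adds the feature most correlated with the current residual and has approximation guarantees in terms of the design matrix \citep{DK}.

\paragraph{Sequential Attention.}
The algorithm of \citet{YBCFFM} lets training make the choice. It multiplies each unselected feature by a trainable \emph{attention weight}, fits the model, and adds the feature with the largest weight. Their theory concerns the \emph{regularized linear} variant, in which the weights are not normalized and an $\ell_2$ penalty is imposed.

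\paragraph{Theoretical guarantees.}
This note gives short proofs of their main theorem and of the theorem from which they derive it. The precise statements are Theorems~\ref{thm:att} and~\ref{thm:lasso}.

\begin{theorem}[\citealp{YBCFFM}]\label{thm:main}
Under the least squares loss, every run of regularized linear Sequential Attention is a run of OMP.
\end{theorem}

\begin{theorem}[\citealp{YBCFFM}]\label{thm:second}
Under the least squares loss, every run of the Sequential LASSO of \citet{LC} is a run of OMP.
\end{theorem}

In particular, the three algorithms select the same sequence of features whenever OMP meets no ties. This is the sense in which \citet{YBCFFM} call them equivalent.

\paragraph{Attention as an average.}
Let $c_i$ be the correlation of feature $i$ with the residual, let $w_i$ be its attention weight, and let $\lambda$ be the regularization strength. We show that the penalized objective can beat the current model only if
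\[
  \frac{\sum_i w_i^2c_i^2}{\sum_i w_i^2}>\lambda^2 .
\]
The algorithm takes $\lambda^2$ just below $\max_i c_i^2$. An average can be that close to the maximum only if its heaviest weight sits on a maximal term, and this is Theorem~\ref{thm:main}. The LASSO plays no part in the argument.

\subsection{Related work}

\citet{YBCFFM} convert the attention objective to a LASSO objective by an observation of \citet{Hoff}. They then derive the Lagrangian dual, identify it with a projection onto a polyhedron, and determine which faces the projection can meet. The closest later work is by \citet{AY}, who simplify this analysis and extend it to groups of features and strictly convex losses. They also pass through the LASSO, study its Fenchel dual, and return by the equality case of the Fenchel--Young inequality. For least squares, strict convexity requires a design of full column rank.

Theorem~\ref{thm:second} has older relatives. That the LASSO path begins with a most correlated variable is familiar from least angle regression \citep{EHJT}. It can be read off from the Karush--Kuhn--Tucker (KKT) conditions once the path is known to be continuous; see \citet{Tib} for general designs. \citet{LC} state the selection rule of Sequential LASSO and justify it by constructing a KKT solution under a cone condition. The theorem can also be obtained by projecting out the selected features, as they do, and applying the \emph{safe screening} rule of \citet{EVR}, whose proof again uses the dual.

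We borrow three ideas. Comparing the objective with its value at a reference point is the ``basic inequality'' of LASSO theory \citep[Chapter~6]{BvdG}. Excluding a feature by bounding how far the residual can move is the principle behind safe screening \citep{EVR,FGS}. The identity \eqref{eq:hoff} is a form of the observation of \citet{Hoff}. Our contribution is the averaging proof of Theorem~\ref{thm:main}, which we have not seen elsewhere, and a proof of Theorem~\ref{thm:second} in which the basic inequality replaces the dual problem and the solution path. The screening rule of \citet{EVR} is quantitatively sharper than our bound \eqref{eq:lasso-bound}, but the equivalence does not need that precision. No cited result is used in the proofs.

\section{Preliminaries}

\paragraph{Notation.}
As in \citet{YBCFFM}, the columns $X_1,\dots,X_d$ of the design $X\in\R^{n\times d}$ and the response $y\in\R^n$ are unit vectors. Nothing else is assumed about them. Fix the set $S\subsetneq[d]$ of features selected so far, write $\Sb=[d]\setminus S$, and let $P_S$ be the orthogonal projection onto the span of $\{X_i:i\in S\}$. Define
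\[
  r=y-P_Sy,\qquad c_i=\ip{X_i}{r},\qquad \tau=\max_{i\in[d]}|c_i|,\qquad T=\{i\in\Sb:|c_i|=\tau\}.
\]
Then $\norm{r}_2\le1$, $c_i=0$ for $i\in S$, and $T$ is nonempty.

\paragraph{Three selection rules for linear regression.}
For $\lambda>0$, the LASSO and attention objectives are
\begin{align*}
  F_\lambda(\beta)&=\norm{X\beta-y}_2^2+2\lambda\norm{\beta_{\Sb}}_1,\\
  G_\lambda(w,\theta)&=\norm{X\beta-y}_2^2+\lambda\sum_{i\in\Sb}(w_i^2+\theta_i^2),
  \qquad\text{where }\beta_i=\begin{cases}\theta_i&i\in S,\\ w_i\theta_i&i\in\Sb.\end{cases}
\end{align*}
Here $\beta,\theta\in\R^d$ and $w\in\R^{\Sb}$. These are the objectives of \citet{YBCFFM}, with the first multiplied by $2$ and the regularization parameter of the second written as $2\lambda$. Both have minimizers.\footnote{Minimizing over the coordinates in $S$ turns the loss into $\norm{(I-P_S)(X\beta-y)}_2^2$. The objective is then a continuous function of the remaining variables, and the penalty makes it coercive.} Each algorithm starts from $S=\varnothing$ and adds one feature per round, as follows.

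\begin{itemize}
\item \emph{OMP} adds any $i\in T$.
\item \emph{Regularized linear Sequential Attention} finds the supremum $\lambda^*$ of those $\lambda$ for which a minimizer of $G_\lambda$ has $w\ne0$. It takes a minimizer for $\lambda<\lambda^*$ sufficiently close to $\lambda^*$ and adds an index that maximizes $|w_i|$.\footnote{Negating both $w_i$ and $\theta_i$ leaves $G_\lambda$ unchanged, so weights are compared by magnitude. The choice of $\lambda$ is the one that \citet{YBCFFM} make when they identify this algorithm with Sequential LASSO. Section~\ref{sec:lasso} also covers the rule that adds any index with $w_i\neq0$.}
\item \emph{Sequential LASSO} finds the supremum $\lambda^*$ of those $\lambda$ for which a minimizer of $F_\lambda$ has $\beta_{\Sb}\ne0$. It adds any $i\in\Sb$ that lies in the support of minimizers for $\lambda<\lambda^*$ arbitrarily close to $\lambda^*$.
\end{itemize}

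If $\tau=0$, then $T=\Sb$ and any choice is an OMP choice. We therefore assume $\tau>0$. By induction on the rounds, Theorems~\ref{thm:main} and~\ref{thm:second} follow once we show that the last two rules are well defined and add an element of $T$.

\section{Equivalence for least squares: one expansion, two proofs}

Both proofs compare the objective with $\norm{r}_2^2$, the loss of the current model.

\begin{lemma}\label{lem:expand}
For $\beta\in\R^d$, let $v=X\beta-P_Sy$. Then
\begin{equation}\label{eq:expand}
  \norm{X\beta-y}_2^2=\norm{r}_2^2+\norm{v}_2^2-2\sum_{i\in\Sb}c_i\beta_i .
\end{equation}
The minima of $F_\lambda$ and $G_\lambda$ are at most $\norm{r}_2^2$, and are strictly smaller if $\lambda<\tau$.
\end{lemma}

\begin{proof}
We have $y-X\beta=r-v$ and $\ip{r}{v}=\ip{r}{X\beta}=\sum_{i\in\Sb}c_i\beta_i$, which gives \eqref{eq:expand}.

Let $t=\max\{\tau-\lambda,0\}$, and pick $j\in T$ with $c_j=\sigma\tau$, where $\sigma=\pm1$. Take the least squares fit on $S$ and add the coefficient $\beta_j=\sigma t$. For $G_\lambda$, do this with $w_j=\sqrt t$ and $\theta_j=\sigma\sqrt t$, keeping all other penalized variables at zero. Then $v=\sigma tX_j$, and both objectives equal $\norm{r}_2^2+t^2-2\tau t+2\lambda t=\norm{r}_2^2-t^2$.
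\end{proof}

\subsection{Attention weights and OMP}

\begin{theorem}\label{thm:att}
If $\lambda>\tau$, every minimizer of $G_\lambda$ has $w=0$. If $\lambda<\tau$, let $(w,\theta)$ be any minimizer, or any other point with $G_\lambda(w,\theta)<\norm{r}_2^2$. Then $w\ne0$, and each index $i$ that maximizes $|w_i|$ satisfies
\begin{equation}\label{eq:att-bound}
  \tau^2-c_i^2<d\,(\tau^2-\lambda^2).
\end{equation}
Consequently $\lambda^*=\tau$, and there is $\lambda_0<\tau$ such that every such $i$ lies in $T$ when $\lambda_0<\lambda<\tau$.
\end{theorem}

\begin{proof}
Drop $\norm{v}_2^2$ from \eqref{eq:expand} and complete the square in each $\theta_j$:
\begin{equation}\label{eq:square}
  G_\lambda(w,\theta)-\norm{r}_2^2
  \;\ge\;\sum_{j\in\Sb}\bigl(\lambda w_j^2+\lambda\theta_j^2-2c_jw_j\theta_j\bigr)
  \;\ge\;\frac1\lambda\sum_{j\in\Sb}(\lambda^2-c_j^2)\,w_j^2 .
\end{equation}
By Lemma~\ref{lem:expand}, the left side is at most $0$ at a minimizer, and is negative there if $\lambda<\tau$. If $\lambda>\tau$, every coefficient on the right is positive, so $w=0$. If $\lambda<\tau$, the right side is negative, so $w\neq0$ and
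\[
  (\tau^2-c_i^2)\,w_i^2\;\le\;\sum_{j\in\Sb}(\tau^2-c_j^2)\,w_j^2\;<\;(\tau^2-\lambda^2)\sum_{j\in\Sb}w_j^2\;\le\;d\,(\tau^2-\lambda^2)\,w_i^2 .
\]
Dividing by $w_i^2$ gives \eqref{eq:att-bound}. Its right side tends to $0$ as $\lambda\uparrow\tau$, so it eventually excludes each of the finitely many indices with $|c_i|<\tau$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Convex losses]
Theorem~\ref{thm:att} holds for any convex differentiable loss $L$ that has a minimizer $\beta^0$ among vectors supported on $S$. Put $c=-\frac12\nabla L(\beta^0)$ and replace $\norm{r}_2^2$ by $L(\beta^0)$. Convexity gives $L(\beta)\ge L(\beta^0)-2\sum_{i\in\Sb}c_i\beta_i$, which is all that \eqref{eq:square} uses. The test point of Lemma~\ref{lem:expand} has value $L(\beta^0)-2(\tau-\lambda)t+o(t)$, so we take $t=0$ if $\lambda\geq\tau$ and a small $t>0$ otherwise.
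\end{remark}

\subsection{LASSO supports and OMP}\label{sec:lasso}

Sequential LASSO may add any feature with a nonzero coefficient, so we must now control the whole support. For this we keep the term $\norm{v}_2^2$ that was dropped above. The argument does not depend on Theorem~\ref{thm:att}.

\begin{theorem}\label{thm:lasso}
Let $\beta$ be any minimizer of $F_\lambda$, and let $A=\{i\in\Sb:\beta_i\ne0\}$. If $\lambda>\tau$, then $A$ is empty. If $\lambda<\tau$, then $A$ is nonempty, and each $i\in A$ satisfies
\begin{equation}\label{eq:lasso-bound}
  |c_i|\ge\lambda-\sqrt{\tau/\lambda-1}.
\end{equation}
Consequently $\lambda^*=\tau$, and there is $\lambda_0<\tau$ such that $\varnothing\ne A\subseteq T$ for every minimizer when $\lambda_0<\lambda<\tau$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:expand} into $F_\lambda(\beta)\le\norm{r}_2^2$ and using $|c_i|\le\tau$ gives
\begin{equation}\label{eq:basic}
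  \norm{v}_2^2\le2(\tau-\lambda)\norm{\beta_{\Sb}}_1 .
\end{equation}
If $\lambda>\tau$, this forces $\beta_{\Sb}=0$. Now let $\lambda<\tau$. Then \eqref{eq:basic} is strict by Lemma~\ref{lem:expand}, so $\beta_{\Sb}\ne0$. Also $2\lambda\norm{\beta_{\Sb}}_1\le F_\lambda(\beta)\le1$, so \eqref{eq:basic} gives $\norm{v}_2^2\le\tau/\lambda-1$.

For $i\in A$, the partial derivative of $F_\lambda$ in $\beta_i$ exists and must vanish, which says that $|\ip{X_i}{r-v}|=\lambda$. Hence $|c_i|\ge\lambda-\norm{v}_2$, and \eqref{eq:lasso-bound} follows. Its right side tends to $\tau$ as $\lambda\uparrow\tau$, so it eventually excludes every index with $|c_i|<\tau$.
\end{proof}

Since $\Sb$ is finite, some index lies in these supports for $\lambda$ arbitrarily close to $\tau$, and every such index is in $T$. This completes the proof of Theorem~\ref{thm:second}.

\paragraph{The other attention weights.}
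The conclusion about supports carries over to attention, because
\begin{equation}\label{eq:hoff}
  G_\lambda(w,\theta)=F_\lambda(\beta)+\lambda\sum_{i\in\Sb}\bigl(|w_i|-|\theta_i|\bigr)^2 .
\end{equation}
Every $\beta$ has a factorization with $|w_i|=|\theta_i|=\sqrt{|\beta_i|}$ on $\Sb$. The minimizers of $G_\lambda$ are therefore exactly these factorizations of the minimizers of $F_\lambda$. Thus the two objectives produce the same supports in $\Sb$, and for $\lambda$ just below $\tau$, \emph{every} nonzero attention weight of a minimizer belongs to a feature in $T$.

\section{Conclusion}

Regularized linear Sequential Attention follows OMP because beating the current model requires a weighted average of squared correlations to exceed $\lambda^2$. Near the threshold, this forces the heaviest weight onto a feature of maximum correlation. One partial derivative then shows that, at an exact minimizer, all less correlated features have weight zero.

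Two questions remain outside this argument. First, inequality \eqref{eq:square} treats the features separately, whereas the softmax used in practice couples them. Is there a similar averaging inequality for softmax weights? Second, the bound \eqref{eq:att-bound} needs only that the loss lie above a single tangent plane. Does an approximate form of this condition hold, along the training trajectory, for a useful class of neural networks?

\end{document}
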